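# Absorbing a wrong Hurst index into the coefficients of a fractional stochastic differential equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dehshiri, Martinez and Viitasaari showed that running a fractional stochastic differential equation with Hurst index $\hat H$ instead of $H$ causes an error $O(|\hat H-H|^{1/2})$ in a fractional Sobolev norm of order $\alpha<1/2$. We ask how small this error can be made, in probability, when the coefficients are refitted with regularity constants at most $L$. We assume that $H,\hat H\in(1-\alpha,1)$ are deterministic and distinct, that the true coefficients satisfy global Lipschitz conditions, and that the true diffusion coefficient is nonzero at the initial point. Under the Mandelbrot–Van Ness coupling of the two noises, the best error has exact order $|\hat H-H|$, however large $L$ is. Under the Molchan–Golosov coupling, the same holds for scalar equations. In every dimension $d\ge2$, however, the best error under this coupling tends to zero polynomially in $L$, with no enlargement of the state space. If $d$ exceeds the number of noise components, it equals $L^{-(H-\alpha)}$ up to logarithmic factors.

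## 1. Introduction

Models in finance, turbulence and anomalous transport often call for a noise with memory. A standard choice is the fractional Brownian motion (fBm) $B^H$, which has long-range dependence when $H>1/2$. A model built on it has two unknown parts. The index $H$ is usually estimated first, and the coefficients are then learned, for instance by neural networks. This procedure assigns the memory to the index and the local dynamics to the coefficients. We study whether the coefficients can make up for a wrong index.

Let the true and the fitted model be

$$X_t=x_0+\int_0^t b(s,X_s)\,ds+\int_0^t\sigma(s,X_s)\,dB^H_s,\tag{1.1}$$

$$Y_t=x_0+\int_0^t\hat b(s,Y_s)\,ds+\int_0^t\hat\sigma(s,Y_s)\,dB^{\hat H}_s,\tag{1.2}$$

for $t\in[0,1]$. The states lie in $\mathbb R^d$, the noises are $m$-dimensional, and both noises are built from one Brownian motion.

Dehshiri, Martinez and Viitasaari [4] bound the distance between such models by a sum of separate errors. One of them, the *fitting error*, is bounded by $C_\omega|\hat H-H|^{1/2}$ and does not involve the learned coefficients. Training, however, minimises the total distance and need not return the true coefficients. The limit to any improvement of their estimate is therefore the infimum of the distance over $(\hat b,\hat\sigma)$. We estimate this infimum over coefficients whose regularity constants are at most $L$.

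**Contributions and related works.** We work with deterministic indices above $1/2$, globally Lipschitz coefficients and $\sigma(0,x_0)\ne0$, and we measure errors in probability. For the Mandelbrot–Van Ness coupling used in the proofs of [4], the exponent $1/2$ can be raised to $1$ and no further, even after refitting. The obstruction is that $B^H$ depends on a part of the past that (1.2) never sees.

The Molchan–Golosov coupling removes this obstruction, since both noises then generate the same filtration. The answer now depends on the dimension. For $d=1$ the best error still has order $|\hat H-H|$, because scalar flows preserve order. For $d\ge2$ we construct equations with additive noise of the wrong index that follow $X$ pathwise, with an error polynomially small in $L$. The drift reads the noise, stores a compressed history in the low-order digits of the solution, and computes the missing memory from it. For $d>m$ the error is at most $L^{-(H-\alpha)}$ times a power of $\log L$, where $\alpha$ is the order of the path norm. A lower bound over all admissible coefficients shows that this exponent is optimal.

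Earlier stability results compare equations with equal or nearby coefficients; see [8] for dependence on the driver and [6, 15] for dependence on the index. Our linear upper bound is of that kind, and we claim no novelty for it. Markovian approximations of fractional noise [1, 3] and universality theorems for neural differential equations [10] also create memory from a finite-dimensional state, but they let its dimension grow with the accuracy. See [17] for lower bounds on exponential-state predictors of fractional sequences. In [11], certain fractional generative models are reduced to Brownian ones when the loss depends only on a linear statistic of the path. We know of no earlier result on the optimal pathwise error in fixed dimension.

The construction borrows several ideas. Computing with the digits of a continuous state comes from analog computation [2, 13, 16]. Compressing a history into local moments comes from multipole methods [5]. The formula that converts one fBm into another is due to Jost [9]. The work here lies in reading a noise that is never switched off, and in doing each update at polylogarithmic Lipschitz cost.

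Section 2 states the results, and Section 3 specialises them to shallow networks. Appendix A contains the proofs of the two theorems.

## 2. Main results

Let $W$ be a two-sided Brownian motion in $\mathbb R^m$ and put $c_H=(\Gamma(2H+1)\sin\pi H)^{1/2}$. We set $B^H_t=\int K_H(t,s)\,dW_s$, using one of the kernels

$$K_H(t,s)=\frac{c_H}{\Gamma(H-\frac12)}\int_0^t(r-s)_+^{H-3/2}\,dr,\qquad s\in\mathbb R,\tag{MVN}$$

$$K_H(t,s)=\frac{c_H}{\Gamma(H-\frac12)}\int_0^t\Big(\frac rs\Big)^{H-1/2}(r-s)_+^{H-3/2}\,dr,\qquad s>0.\tag{MG}$$

The process $B^{\hat H}$ is defined from the same $W$ and the same type of kernel. The stochastic integrals in (1.1) and (1.2) are Young integrals.

### 2.1. Notation and assumptions

As in [4], paths are compared in the norm

$$\|f\|_{\alpha,\infty}=\sup_{t\le1}\Big(|f(t)|+\int_0^t\frac{|f(t)-f(s)|}{(t-s)^{1+\alpha}}\,ds\Big).$$

Fix $\theta\in(0,H]$. For $L\ge1$, let $\mathcal A(L)$ be the class of pairs $(b,\sigma)$ on $[0,1]\times\mathbb R^d$ such that:

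- $|b(t,x)-b(s,y)|\le L(|t-s|^\theta+|x-y|)$;
- $\sigma$ and $\nabla_x\sigma$ are $L$-Lipschitz in $(t,x)$, and $|\nabla_x\sigma|^2\le L$;
- $|b(0,0)|+|\sigma(0,0)|\le L$.

For $\theta>2H-1$, these are global versions of the hypotheses in [4]. They give a unique solution for every $\theta$ [14]. If $|\sigma|$ is bounded by a fixed constant, the condition on $|\nabla_x\sigma|^2$ follows from the others, up to a constant, by Landau's inequality.

We assume the following throughout.

**(H1)** $\alpha\in(0,\frac12)$, and $H,\hat H$ are deterministic elements of a fixed compact interval $\mathcal I\subset(1-\alpha,1)$.

**(H2)** $(b,\sigma)\in\mathcal A(L_0)$ for some $L_0$.

**(H3)** $\sigma_0:=\sigma(0,x_0)\ne0$.

Fix any $\eta\in(0,1)$. The best error attainable with constants $L$ is

$$\mathcal E(L)=\inf_{(\hat b,\hat\sigma)\in\mathcal A(L)}\ \inf\big\{\varepsilon>0:\ \mathbb P(\|Y-X\|_{\alpha,\infty}>\varepsilon)\le\eta\big\}.$$

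Constants may depend on the true equation and on $\alpha,\theta,\eta,\mathcal I$, but never on $L$.

### 2.2. Formulation of the main results

**Theorem 2.1.** *Assume (H1)–(H3). Let the coupling be (MG), and let $d\ge2$ and $\hat H\ne H$.*

*(a) There are $\kappa,C>0$ such that $\mathcal E(L)\le CL^{-\kappa}$ for all large $L$.*

*(b) If $d>m$, then for all large $L$,*
$$\mathcal E(L)\le CL^{-(H-\alpha)}(\log L)^8.$$

*(c) There is $c>0$, independent of $\hat H$, such that*
$$\mathcal E(L)\ge c\,|\hat H-H|\,L^{-(H-\alpha)}$$
*for all $L\ge|\hat H-H|^{-1/H}$. If $\sigma_0$ has rank $d$, this holds for all $L\ge1$.*

*In (a) and (b) the constants may depend on $\hat H$, and $\hat\sigma$ can be taken to depend on time only.*

The second theorem describes the cases in which refitting does not change the order of the error.

**Theorem 2.2.** *Assume (H1)–(H3). There are $c,C>0$, independent of $\hat H$, with the following properties.*

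*(a) For either coupling, $\mathcal E(L)\le C|\hat H-H|$ for all $L\ge L_0$. The true coefficients attain this bound.*

*(b) If the coupling is (MVN), or if it is (MG) and $d=1$, then $\mathcal E(L)\ge c|\hat H-H|$ for all $L\ge1$.*

Both theorems follow from Propositions A.4, A.6 and A.9. Under (MG), with $d\ge2$ and $\sigma_0$ of rank $d$, they show that the assumption of uniformly bounded constants in [4] is what keeps the fitting error from being absorbed. For each fixed $L\ge L_0$ the best error has order $|\hat H-H|$, while for each fixed $\hat H$ it vanishes as $L\to\infty$.

**Remark 2.3.** An equation with $d=m$ falls under Theorem 2.1(b) once a coordinate with zero coefficients is appended. For example, under (MG) no scalar equation driven by $B^{\hat H}$ approximates $B^H$ better than $c|\hat H-H|$. Planar equations driven by the same scalar noise approximate $(B^H,0)$ with optimal error $L^{-(H-\alpha)+o(1)}$.

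**Remark 2.4.** We do not determine the power of the logarithm, nor the optimal exponent when $2\le d\le m$. The construction uses length scales of order $\exp(-C\log^4L)$. It describes what the model class can express and is not proposed as a numerical method.

## 3. Application to approximation by neural networks

Let every entry of $\hat b$ and $\hat\sigma$ be a shallow network

$$\sum_{j=1}^n\omega_j\tanh\big(\langle\vartheta_j,(t,x)\rangle+c_j\big).$$

This is the architecture trained in [4], where the weights are clipped.

**Corollary 3.1.** *Assume (H1)–(H3) and the coupling (MG).*

*(a) Suppose that $\sigma_0$ has rank $d$, that $\sum_j|\omega_j|\le M$ and that $|\vartheta_j|\le\Theta$, where $M,\Theta\ge1$. Then, at every width $n$,*
$$\mathbb E\|Y-X\|_{\alpha,\infty}\ge c|\hat H-H|(M\Theta)^{-2(H-\alpha)}.$$
*If $d=1$, the lower bound $c|\hat H-H|$ holds for arbitrary weights.*

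*(b) If $d\ge2$, there is a sequence of networks, with unrestricted weights, for which $\|Y-X\|_{\alpha,\infty}\to0$ in probability.*

*Proof.* The networks in (a) lie in $\mathcal A(CM^2\Theta^2)$. Apply Theorems 2.1(c) and 2.2(b) and Markov's inequality.

For (b), it suffices to approximate the solution $Y$ given by a fixed pair from Theorem 2.1(a). We use the notation of Appendix A. On the event $[B^{\hat H}]_\beta\le R$, the path $Y$ stays in a fixed ball. Networks are dense in $C^2$ on compact sets [7]. After mollifying, we thus find networks $(b_n,\sigma_n)$ that converge uniformly to $(\hat b,\hat\sigma)$ on a larger ball and that lie in one class $\mathcal A(L')$ once multiplied by a fixed cutoff.

Let $Y^n$ solve the equation with these cut-off coefficients. Then $Y^n-Y$ satisfies the linear equation of Lemma A.2, with $[A]_\beta$ bounded and forcing
$$\int_0^\cdot(b_n-\hat b)(s,Y_s)\,ds+\int_0^\cdot(\sigma_n-\hat\sigma)(s,Y_s)\,dB^{\hat H}_s.$$
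The second integrand is bounded in $C^\beta$ and tends to zero uniformly, hence in $C^\alpha$. So the forcing, and therefore $Y^n-Y$, tends to zero in $C^\beta$. In particular the cutoff is inactive for large $n$. Finally, let $R\to\infty$. ∎

## Appendix A. Proofs of Theorems 2.1 and 2.2

Fix $\beta\in(1-\alpha,\min\mathcal I)$, so that $\alpha<\frac12<\beta$ and $\alpha+\beta>1$. We write $[f]_\gamma$ for the Hölder seminorm and $\|f\|_\gamma=\sup|f|+[f]_\gamma$. We also put

$$\delta=H-\hat H,\qquad \nu=H+\hat H-1,\qquad I^af(r)=\frac1{\Gamma(a)}\int_{-\infty}^r(r-s)^{a-1}f(s)\,ds,$$

where functions on $(0,\infty)$ are extended by zero. Note that $|\delta|<\frac12$, $0<\nu<\hat H$ and $\nu+\delta=2H-1$.

### A.1. Auxiliary estimates and the linear upper bound

**Lemma A.1.** *Let $f$ be continuous on $[0,1]$ with $f(0)=0$, and let $M\ge2$. Then*
$$c[f]_\alpha\le\|f\|_{\alpha,\infty}\le C\big([f]_\alpha\log M+[f]_\beta/M\big).$$
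*If $|f|\le a$ and $f$ is $aM$-Lipschitz, then $\|f\|_{\alpha,\infty}\le CaM^\alpha$.*

*Proof.* For the two upper bounds, split the integral at $t-s=M^{-1/(\beta-\alpha)}$ and at $t-s=1/M$, respectively.

For the lower bound, first let $\ell=t-s\le s$. Averaging $|f(t)-f(s)|\le|f(t)-f(r)|+|f(s)-f(r)|$ over $r\in[s-\ell,s]$ gives $|f(t)-f(s)|\le C\ell^\alpha\|f\|_{\alpha,\infty}$. Summing along $t,t/2,t/4,\dots$ gives $|f(t)|\le Ct^\alpha\|f\|_{\alpha,\infty}$, which covers the case $\ell>s$. ∎

Suppose that $x,x'$ solve the equation with coefficients $(b,\sigma)$ and drivers $w,w'\in C^\beta$. Their difference $Z=x-x'$ satisfies

$$dZ=dA\,Z+\sigma(t,x'_t)\,d(w-w'),\qquad dA=M_t\,dt+\sum_j\Big(\int_0^1\nabla_x\sigma^{\cdot j}(t,x'_t+rZ_t)\,dr\Big)dw^j_t.\tag{A.1}$$

Here $M_t$ is a measurable matrix with $M_tZ_t=b(t,x_t)-b(t,x'_t)$, whose norm is at most the Lipschitz constant of $b$.

**Lemma A.2.** *Let $\gamma\in[\alpha,\beta]$, and work on an interval of length at most $2$ with left endpoint $s_0$.*

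*(a) If $Z\in C^\beta$ solves $dZ=dA\,Z+dF$ and $[A]_\beta\le R$, then $\|Z\|_\gamma\le C_R(|Z_{s_0}|+[F]_\gamma)$.*

*(b) Let $(b,\sigma)\in\mathcal A(R)$, and let $[w]_\beta,[w']_\beta,|x_{s_0}|,|x'_{s_0}|\le R$. Then $\|x\|_\beta\le C_R$ and*
$$\|x-x'\|_\gamma\le C_R\big(|x_{s_0}-x'_{s_0}|+[w-w']_\gamma\big).$$

*Proof.* Since $\gamma+\beta>1$, Young's inequality on $[s,s+\ell]$ gives
$$[Z]_\gamma\le[F]_\gamma+CR\ell^{\beta-\gamma}\big(|Z_s|+\ell^\gamma[Z]_\gamma\big).$$
Choose $\ell$ with $CR\ell^\beta\le\frac12$, absorb the last term and iterate. This proves (a). The bound on $\|x\|_\beta$ follows in the same way from $[x]_\beta\le C_R(1+|x_s|+\ell^\beta[x]_\beta)$. By Young's inequality, $[A]_\beta\le C_R$ in (A.1), and the forcing there has $\gamma$-seminorm at most $C_R[w-w']_\gamma$. Now apply (a). ∎

For deterministic $f$ we use the following inequality from [12], valid for $\hat H>\frac12$:

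$$\Big\|\int f\,dB^{\hat H}\Big\|_{L^2(\Omega)}\le C\|f\|_{L^{1/\hat H}}.\tag{A.2}$$

The next lemma is a form of Jost's formula [9]. We verify it in our normalisation.

**Lemma A.3.** *For $0<s<t$, let*
$$G(t,s)=\frac{c_H}{c_{\hat H}\Gamma(1+\delta)}\Big(t^\nu(t-s)^\delta-\nu\int_s^tr^{\nu-1}(r-s)^\delta\,dr\Big).$$
*Under (MG),*
$$B^H_t=\int_0^tG(t,s)s^{-\nu}\,dB^{\hat H}_s.\tag{A.3}$$
*Moreover,*
$$|G(t,s)|\le Ct^\nu(t-s)^\delta,\qquad|\partial_sG(t,s)|\le C\big(t^\nu(t-s)^{\delta-1}+s^{2H-2}\big).\tag{A.4}$$
*The function $G(t,\cdot)$ extends holomorphically to $0<\operatorname{Re}s<t$. For $t\le1$ and $|\operatorname{Im}s|\le1$, the extension is bounded by $C/\min(\operatorname{Re}s,\,t-\operatorname{Re}s)$.*

*Proof.* The integral in $G$ equals $\int_0^{t-s}(s+v)^{\nu-1}v^\delta dv$, which is at most $C(t-s)^{2H-1}$. Its $s$-derivative is bounded in modulus by
$$t^{\nu-1}(t-s)^\delta+\int_0^\infty(s+v)^{\nu-2}v^\delta dv=t^{\nu-1}(t-s)^\delta+Cs^{2H-2}.$$
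This gives (A.4). Writing the integral as $(t-s)^{1+\delta}\int_0^1(s+v(t-s))^{\nu-1}v^\delta dv$ gives the extension and its bound.

By (A.4), the integrand in (A.3) belongs to $L^{1/\hat H}$. For $f\in C_c^\infty(0,\infty)$, or $f(s)=s^p$ with $p>-\frac12$, Fubini's theorem and integration by parts give
$$\int_0^tG(t,s)f(s)\,ds=\frac{c_H}{c_{\hat H}}\int_0^tr^\nu(I^{1+\delta}f)'(r)\,dr.\tag{A.5}$$

Both sides of (A.3) are Wiener integrals over $[0,t]$. It therefore suffices to compare their covariances, componentwise, with $\int_0^ts^jdW_s$ for $j=0,1,\dots$. For the left side, a beta integral gives
$$c_H\frac{\Gamma(j+\frac32-H)}{\Gamma(j+1)}\int_0^tr^{j+H-1/2}\,dr.$$
For the right side we obtain
$$c_{\hat H}\frac{\Gamma(j+\frac32-\hat H)}{\Gamma(j+1)}\int_0^tG(t,s)s^{j+1/2-H}\,ds.$$
These agree by (A.5), since $(I^{1+\delta}s^p)'(r)=\Gamma(p+1)r^{p+\delta}/\Gamma(p+1+\delta)$. ∎

**Proposition A.4.** *Theorem 2.2(a) holds.*

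*Proof.* Fix $\beta'\in(\beta,\min\mathcal I)$. Both kernels are holomorphic in the index $z$ near $\mathcal I$. For $s<t$ they satisfy
$$|K_z(t,u)-K_z(s,u)|\le C\big(K_{\operatorname{Re}z}(t,u)-K_{\operatorname{Re}z}(s,u)\big).$$
The right side has $L^2(du)$-norm $C(t-s)^{\operatorname{Re}z}$. By Cauchy's formula, the increment of $B^H-B^{\hat H}$ over $[s,t]$ has $L^2(\Omega)$-norm at most $C|\delta|(t-s)^{\beta'}$. Gaussianity and Kolmogorov's criterion give $\mathbb E[B^H-B^{\hat H}]_\beta\le C|\delta|$. Conclude by Markov's inequality, Lemma A.2(b) with $\gamma=\beta$, and Lemma A.1. ∎

### A.2. Lower bounds

We perturb $W$ so that the later increments of $B^{\hat H}$ stay fixed while those of $B^H$ move. Adding to a component of $W$ a path with derivative $g\in L^2(\mathbb R)$ shifts the corresponding components of $B^H$ and $B^{\hat H}$ by
$$k(t)=\int K_H(t,s)g(s)\,ds,\qquad\hat k(t)=\int K_{\hat H}(t,s)g(s)\,ds.$$

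**Lemma A.5.** *(a) Under (MG), there are $g_1,g_2$ such that $\hat k_1,\hat k_2$ are constant on $[1,\infty)$, $k_j'=\delta p_j$ on $[1,2]$, and*
$$k_1(1)=1,\qquad\int_1^2p_1=0,\qquad k_2(1)=0,\qquad\int_1^2p_2=1.$$

*(b) Under (MVN), there is $g_2$ such that $\hat k_2=0$ on $[0,\infty)$, $k_2'=\delta p_2$ on $[0,2]$, and $\int_0^2p_2=1$.*

*In both cases $\|g_j\|_{L^2}$, $\sup_{[0,2]}|k_j'|$ and $\sup|p_j|$ are bounded uniformly in $\hat H\in\mathcal I$.*

*Proof.* Put $a=\hat H-\frac12$.

(a) For $f\in C_c^\infty(0,1)$, set
$$g(t)=c_{\hat H}^{-1}t^aI^{1-a}\big[(s^{\nu-a}f)'\big](t),\qquad t>0.$$
This function is bounded and is $O(1/t)$ at infinity, so it lies in $L^2$. We have $\hat k'=c_{\hat H}t^aI^a(s^{-a}g)=t^\nu f$. By (A.3) and (A.5), $k(t)=\int_0^tG(t,s)f(s)ds$ and $k'=(c_H/c_{\hat H})t^\nu I^{1+\delta}f'$. For $t\ge1$ the latter equals $\delta p(t)$, where
$$p(t)=\frac{c_H\,t^\nu}{c_{\hat H}\Gamma(1+\delta)}\int(t-s)^{\delta-1}f(s)\,ds.$$

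We claim that the functionals $f\mapsto k(1)$ and $f\mapsto\int_1^2p$ are linearly independent. For $\delta\ne0$, this amounts to the independence of $G(1,\cdot)$ and $G(2,\cdot)$ on $(0,1)$. The first behaves like a nonzero multiple of $(1-s)^\delta$ as $s\uparrow1$. The second is analytic on $(0,2)$ and not identically zero, so they are independent. For $\delta=0$, the kernels of the two functionals are $s^\nu$ and $\int_1^2t^\nu(t-s)^{-1}dt$, and only the second is unbounded.

So for each $\hat H$ there are two test functions on which the functionals form an invertible matrix. This matrix depends continuously on $\hat H$. Taking linear combinations and covering $\mathcal I$ by finitely many neighbourhoods gives the normalisation and the uniform bounds.

(b) Take a nonzero $f\ge0$ in $C_c^\infty(-1,0)$, and let $g=c_{\hat H}^{-1}I^{1-a}f'\in L^2$. Then $\hat k'=f$ and $k'=(c_H/c_{\hat H})I^{1+\delta}f'$. For $t\ge0$ the latter equals $\delta p(t)$, where $p>0$ is given by the formula above without the factor $t^\nu$. It remains to normalise $f$. ∎

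**Proposition A.6.** *Theorems 2.1(c) and 2.2(b) hold.*

*Proof.* Fix $(\hat b,\hat\sigma)\in\mathcal A(L)$, and let $\delta\ne0$ and $0<\varepsilon\le|\delta|$. Let $\tau_0\le\frac12$ be a small constant, chosen below. We take $\tau=\tau_0/L$ for Theorem 2.1(c), and $\tau=\tau_0$ for Theorem 2.2(b).

*Step 1: averaging over shifts.* Let $E=(\ker\sigma_0)^\perp\ne\{0\}$. For $\lambda=(\lambda_1,\lambda_2)\in E^2$, add to $W$ a path with derivative $\tau^{-1/2}\sum_j\lambda_jg_j(t/\tau)$, where $g_1=0$ under (MVN). By homogeneity of the kernels, the two noises are shifted by $\tau^H\sum_j\lambda_jk_j(t/\tau)$ and $\tau^{\hat H}\sum_j\lambda_j\hat k_j(t/\tau)$. Denote the resulting solutions by $X^\lambda$ and $Y^\lambda$. Call $\lambda$ *good* if
$$\|Y^\lambda-X^\lambda\|_{\alpha,\infty}\le\varepsilon\tau^{H-\alpha}.$$

By the Cameron–Martin theorem, the shift changes the joint law of the noises by at most $C|\lambda|$ in total variation. Choose $r_0$ with $Cr_0\le(1-\eta)/4$. Let $D$ be the centred ball of radius $r_0$ in either $E^2$ or $\{0\}\times E$, and let $D_*$ be its good part.

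Let $\Omega_\tau$ be the event that $\tau^{-H}B^H_{\tau\cdot}$ and $\tau^{-\hat H}B^{\hat H}_{\tau\cdot}$ have $\beta$-seminorm at most $R$ on $[0,2]$. By self-similarity we can fix $R$, independently of $\tau$ and $\hat H$, so that $\mathbb P(\Omega_\tau^c)\le(1-\eta)/4$. Averaging over $\lambda\in D$ gives
$$\mathbb P(0\text{ is good})\le\frac{1-\eta}2+\mathbb E\Big[\mathbf 1_{\Omega_\tau}\frac{|D_*|}{|D|}\Big].$$

We shall show that, for a suitable choice of $D$,
$$|D_*|\le C\varepsilon/|\delta|\quad\text{on }\Omega_\tau.\tag{A.6}$$
With $\varepsilon=c|\delta|$ and $c$ small, it then follows that $\mathbb P(0\text{ is good})<1-\eta$. Hence $\mathcal E(L)\ge c|\delta|\tau^{H-\alpha}$, as required. From now on we work on $\Omega_\tau$.

*Step 2: response of the true equation.* For $t\in[0,2]$, put
$$x^\lambda_t=\tau^{-H}(X^\lambda_{\tau t}-x_0),\qquad y^\lambda_t=\tau^{-H}(Y^\lambda_{\tau t}-x_0).$$
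The path $x^\lambda$ solves the equation with coefficients $\tau^{1-H}b(\tau t,x_0+\tau^Hx)$ and $\sigma(\tau t,x_0+\tau^Hx)$. Lemma A.2 gives $\|x^\lambda\|_\beta\le C$. For good $\lambda$, Lemma A.1 gives
$$\|y^\lambda-x^\lambda\|_\alpha\le C_0\varepsilon.\tag{A.7}$$

For $\lambda,\lambda'\in D$, write $\mu=\lambda-\lambda'$ and $\Delta=x^\lambda-x^{\lambda'}$. In equation (A.1) for $\Delta$, we have $[A]_\beta\le C\tau^H$, and the diffusion coefficient equals $\sigma_0+O(\tau^H)$. By Lemma A.2(a), the fundamental matrix of $dA$ satisfies $J_{t,s}=I+O(\tau^H)$. Variation of constants gives
$$\Delta_t=J_{t,s}\Delta_s+\int_s^t\big(\sigma_0+O(\tau^H)\big)\big(\mu_1k_1'(r)+\mu_2k_2'(r)\big)\,dr.$$

Under (MVN), take $D\subset\{0\}\times E$. Then $\Delta_2=\delta(\sigma_0\mu_2+O(\tau^H|\mu|))$, while $y^\lambda$ does not depend on $\lambda$. For small $\tau_0$, (A.7) shows that $D_*$ has diameter at most $C\varepsilon/|\delta|$. This proves (A.6) for (MVN).

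Under (MG), which we assume in the remaining steps, we obtain
$$\Delta_1=\sigma_0\mu_1+O(\tau^H|\mu|),\qquad\Delta_2=J_{2,1}\Delta_1+\delta\big(\sigma_0\mu_2+O(\tau^H|\mu|)\big).\tag{A.8}$$

*Step 3: response of the fitted equation.* On $[1,2]$, all the paths $y^\lambda$ solve one equation with the same noise increments. Suppose that $\tau L\le1$ and that $\lambda,\lambda'$ are good, and consider (A.1) for $y^\lambda-y^{\lambda'}$ on $[1,2]$. The averaged gradient of $\hat\sigma$ along these paths is bounded by $\sqrt L$. By (A.7), its $\alpha$-seminorm in rescaled time is at most $CL\tau^H$. Young's inequality gives
$$[A]_\beta\le C\big(\tau L+\tau^{\hat H}\sqrt L+\tau^{\hat H+H}L\big)\le C.$$
Lemma A.2(a) and (A.7) now yield
$$|\Delta_2|\le C(|\Delta_1|+\varepsilon)\qquad\text{for good }\lambda,\lambda'.\tag{A.9}$$
The constants in (A.7)–(A.9) do not depend on $\tau_0$.

If $L\ge|\delta|^{-1/H}$, take $D\subset\{0\}\times E$. Then $\tau^H\le\tau_0^H|\delta|$, so (A.8) and (A.9) give $(c-C\tau_0^H)|\delta||\mu|\le C\varepsilon$ for good $\lambda,\lambda'$. This proves (A.6) when $\tau_0$ is small.

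*Step 4: the case of rank $d$.* Take $D\subset E^2$. By (A.8), for small $\tau_0$ the map $\Psi(\lambda)=(x^\lambda_1,\lambda_2)$ is uniformly bi-Lipschitz from $D$ into a bounded subset of $\mathbb R^d\times E$. Moreover, $\Delta_1=0$ implies $|\Delta_2|\ge c|\delta||\mu_2|$.

If $\tau=\tau_0/L$, then (A.9) shows that each section $\{\lambda_2:(z,\lambda_2)\in\Psi(D_*)\}$ has diameter at most $C\varepsilon/|\delta|$. Fubini's theorem gives (A.6).

Finally, let $d=1$ and $\tau=\tau_0$, with $L$ arbitrary. By uniqueness of solutions, $y_2^\lambda=\phi(y_1^\lambda)$ for a nondecreasing function $\phi$ that does not depend on $\lambda$. By (A.7), we may truncate $\phi$ at a fixed level without affecting good parameters. The section over $z$ then has diameter at most
$$C|\delta|^{-1}\big(\phi(z+C_0\varepsilon)-\phi(z-C_0\varepsilon)+2C_0\varepsilon\big).$$
Since $\phi$ is bounded and monotone, the integral of this expression over a bounded interval is at most $C\varepsilon/|\delta|$. This proves (A.6) in the last case. ∎

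### A.3. Absorption of the fitting error

In this section the coupling is (MG) and $\hat H$ is fixed. We first compute $X$ from samples of the wrong noise, using little memory. We then realise this computation as a flow.

Let $\tau=1/N$ and $t_k=k\tau$. Given deterministic probability measures $\pi_{k,i}$ on $[t_{k-1},t_k]$, define the samples
$$\bar\xi^i_k=\int_0^1\pi_{k,i}([s,1])\,s^{-\nu}\,dB^{\hat H,i}_s,\qquad 1\le k\le N,\quad 1\le i\le m.$$

**Lemma A.7.** *For large $N$, there is a deterministic recursion $\mathsf m_{n+1}=\Psi_n(\mathsf m_n,\xi_n)$ with inputs $\xi_n\in N^{-4}\mathbb Z^m$, a fixed initial state $\mathsf m_1$, and at most $\exp(C\log^4N)$ states, with the following properties.*

*The state $\mathsf m_n$ contains points $\hat X_{t_{n-1}},\hat X_{t_n}\in\mathbb R^d$, where $\hat X_0=x_0$. For any choice of the $\pi_{k,i}$, there is an event of probability at least $1-\eta/2$ on which all inputs with $|\xi^i_k-\bar\xi^i_k|\le N^{-4}$ give*
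$$\|\hat X-X\|_{\alpha,\infty}\le CN^{\alpha-H}\log^{3/2}N,\qquad\operatorname{Lip}(\hat X)\le CN^{1-H}\sqrt{\log N}.$$
*Here $\hat X$ denotes the piecewise linear interpolation.*

*Proof. Step 1: quadrature.* Put $\xi_0=\bar\xi_0=0$ and
$$\tilde B_n=\sum_{k=1}^{n-1}G(t_n,t_k)(\xi_k-\xi_{k-1}).$$
First replace $\xi$ by $\bar\xi$, fix a component, and write $t=t_n$. The sum becomes $\int G_n(s)s^{-\nu}dB^{\hat H}_s$, where $G_n=\sum_{k<n}G(t,t_k)\psi_k$. Here $\psi_k\ge0$ vanishes outside $[t_{k-2},t_k]$, and $\sum_{k<n}\psi_k\le1$, with equality on $[0,t_{n-2}]$. By (A.4),
$$|G_n(s)-G(t,s)|\le C\begin{cases}\tau(s+\tau)^{2H-2}+\tau t^\nu(t-s)^{\delta-1},&0<s\le t-4\tau,\\ t^\nu\big(\tau^\delta+(t-s)^\delta\big),&(t-4\tau)_+<s<t.\end{cases}$$

After multiplication by $s^{-\nu}$, each of the three terms has $L^{1/\hat H}$-norm at most $C\tau^H$:

- For the first, substitute $s=\tau v$. The resulting integral converges because $\nu<\hat H<1-\delta$.
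- The second is dominated by the first when $s\le t/2$. For $s\ge t/2$ it is at most $C\tau(t-s)^{\delta-1}$, whose norm is at most $C\tau^{\delta+\hat H}=C\tau^H$.
- For the third, use $t/s\le2$ if $n\ge8$, and scaling for the finitely many $n<8$.

By (A.2), (A.3) and a Gaussian union bound, these sums differ from $B^H_{t_n}$ by at most $C\varepsilon_N$ for all $n$, with probability tending to one. Here $\varepsilon_N=N^{-H}\sqrt{\log N}$. Since $|G(t_n,t_k)|\le CN$, returning from $\bar\xi$ to $\xi$ costs at most $CN^{-2}$.

The samples have bounded variance, so we may also assume $|\xi^i_k|\le N$. The recursion clips its inputs to this range.

*Step 2: compression.* Let $\mathcal C_n$ consist of those $k\in\{1,\dots,n-1\}$ that are either powers of two (including $1$), or satisfy $2^j\mid k$ and $n-k<2^{j+2}$ for some $j\ge0$. For $n\ge2$,
$$|\mathcal C_n|\le C\log N,\qquad\{1,n-1\}\subset\mathcal C_n,\qquad\mathcal C_{n+1}\subset\mathcal C_n\cup\{n\}.$$

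Consecutive elements $k<k'$ of $\mathcal C_n$ satisfy $k'-k\le\min(k,n-k')$. The first bound comes from the powers of two. For the second, choose $j$ with $2^j\le n-k'<2^{j+1}$. The largest multiple of $2^j$ strictly below $k'$ is then either $0$ or an element of $\mathcal C_n$.

With $P=\lceil5\log_2N\rceil$, we store in $\mathsf m_n$ the moments
$$S_p(k)=\sum_{l=1}^kl^p(\xi_l-\xi_{l-1}),\qquad0\le p\le P,\quad k\in\mathcal C_n.$$
They can be updated exactly, since $S_0(n-1)=\xi_{n-1}$. There are $O(\log^2N)$ of them, and each takes at most $\exp(C\log^2N)$ values.

For consecutive $k<k'$, consider the disc of radius $t_{k'}-t_k$ about the midpoint of $[t_k,t_{k'}]$. By Lemma A.3, $G(t_n,\cdot)$ is holomorphic there and bounded by $CN$. Its Taylor polynomial of degree $P$ thus approximates it on $[t_k,t_{k'}]$ within $CN2^{-P}$. Substitute these polynomials into $\tilde B_n$, leaving the term $k=1$ as it is. The result $\hat B_{t_n}$ is a function of the stored moments, and $|\hat B_{t_n}-\tilde B_n|\le CN^{-2}$.

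*Step 3: solving the true equation.* Put $\hat B_0=\hat B_{t_1}=0$ and interpolate linearly. By Fernique's theorem and scaling, with probability tending to one the $\beta$-seminorm of $B^H$ on every cell $[t_{k-1},t_k]$ is at most $C\varepsilon_NN^\beta$. Together with Steps 1 and 2, this gives
$$[\hat B-B^H]_\gamma\le C\varepsilon_NN^\gamma\quad\text{for }\gamma\in\{\alpha,\beta\},\qquad\operatorname{Lip}(\hat B)\le C\varepsilon_NN.$$
We also restrict to an event $[B^H]_\beta\le R$ of probability at least $1-\eta/4$. Then $[\hat B]_\beta\le R+1$ for large $N$.

Let $X'$ solve the true equation with driver $\hat B$. It is $C\varepsilon_NN$-Lipschitz. Lemma A.2(b), and Lemma A.1 with $M=N$, give $\|X'-X\|_{\alpha,\infty}\le C\varepsilon_NN^\alpha\log N$.

To define $\hat X_{t_{n+1}}$, solve the same equation on $[t_n,t_{n+1}]$ starting from $\hat X_{t_n}$. Round the result to the nearest point of $x_0+(N^{-3}\mathbb Z^d\cap[-N,N]^d)$. This uses only $\mathsf m_n$ and $\xi_n$, and it multiplies the number of states by a power of $N$. By Lemma A.2(b) and induction, each rounding error is amplified by at most a constant, so $|\hat X_{t_n}-X'_{t_n}|\le CN^{-2}$. Thus $\hat X-X'$ is bounded by $C\varepsilon_N$ and is $C\varepsilon_NN$-Lipschitz. Lemma A.1 finishes the proof. ∎

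Now divide $[0,1]$ into $N'$ equal *steps*. Let $0<q\le\frac18$, and let $Q\ge4/q$ be an integer. An *automaton* has states $s_j\in\{0,\dots,Q-1\}$ with $s_0=0$, and evolves by
$$s_j=\Phi_j(s_{j-1},\zeta_j),\qquad\zeta_j\in q\mathbb Z\cap[-1/q,1/q].$$
At step $j$ it reads from a prescribed channel $i_j\in\{1,\dots,d-1\}$, and it outputs a move $a_j\in\{-1,0,1\}^d$ determined by $j$ and $s_j$. The maps $\Phi_j$ are arbitrary. The next lemma realises any automaton with a Lipschitz constant that grows only like $\log Q$.

**Lemma A.8.** *Let $d\ge2$ and $h>0$. There are probability measures $\pi_j$ on the steps, depending only on $N'$ and $d$, with the following property. For every automaton there is a drift $\hat b$ with*
$$|\hat b|\le ChN'\log Q,\qquad\operatorname{Lip}_x\hat b\le CN'\log Q,\qquad\operatorname{Lip}_t\hat b\le ChN'^2\log Q$$
*that realises it in the following sense.*

*Let $u:[0,1]\to\mathbb R^{d-1}$ be continuous, with $u_0=0$ and $|u|\le1/(2q)$. Suppose that each $\bar\zeta_j=\int u^{i_j}d\pi_j$ is at distance at least $2q^2$ from $q(\mathbb Z+\frac12)$, and let $\zeta_j$ be the point of $q\mathbb Z$ nearest to $\bar\zeta_j$. Then the solution of*
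$$y_t=x_0+\int_0^t\hat b(s,y_s)\,ds+hQ^{-7}(u_t,0)$$
*satisfies $|y_t-x_0-h(a_1+\dots+a_j)|\le Ch$ throughout step $j$. The constants depend only on $d$.*

*Proof.* Put $w=(y-x_0)/h$. Let $T$ be the $1$-periodic, $1$-Lipschitz triangle wave with $T(v)=v$ for $|v|\le\frac14$, and write $v_i=T(w_i)$.

Divide each step into a fixed number of equal slots. In each slot we use a drift $h\rho(t)V(w)$. Here $\rho\ge0$ has integral one over the slot, vanishes at its endpoints, and satisfies $\rho\le CN'$ and $|\rho'|\le CN'^2$. The field $V$ is of one of two types.

- A *scaling* is $V=\pm7(\log Q)v_de_d$. It multiplies $v_d$ by $Q^{\pm7}$, provided $w_d$ stays within $\frac14$ of an integer. No noise acts on this coordinate.
- A *shear* is $V=F(v)e_i$, where $F$ does not depend on $v_i$ and $|F|+\operatorname{Lip}F\le C$. It adds the $\rho$-average of $F(v)$ to $w_i$.

The stated bounds on $\hat b$ follow. Below we specify $F$ only where it is needed; it is extended with the same bound and Lipschitz constant.

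To *clear* means to scale by $Q^{-7}$. To *load* a function $F(v_1,\dots,v_{d-1})$ with $|F|\le1$ and $\operatorname{Lip}F\le CQ^7$, we scale by $Q^{-7}$, apply the shear $Q^{-7}Fe_d$, and scale by $Q^7$. This adds the average of $F$ to $v_d$, provided the initial and final values lie in $[-\frac14,\frac14]$.

We maintain the following invariant at the beginning of step $j$:
$$w=a_1+\dots+a_{j-1}+v,\qquad(v_1,\dots,v_{d-1})=Q^{-7}(u_t+Qs_{j-1}e_1),\qquad|v_d|\le Q^{-7}.$$
It holds at time zero. Since $|u|\le Q/4$, the first $d-1$ coordinates of $v$ determine both $s_{j-1}$ and $u_t$. Each step has three parts.

*Read.* Load the function whose value at $Q^{-7}(u+Qse_1)$ is $Q^{-3}(Qs+u^{i_j})$. Its Lipschitz constant on the set of such points is at most $3Q^4$. Let $\pi_j=\rho\,dt$ for the slot containing this shear. Afterwards,
$$v_d=Q^{-3}(Qs_{j-1}+\bar\zeta_j+r),\qquad|r|\le Q^{-4}\le q^2.$$

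*Update.* By the assumption on $\bar\zeta_j$, the value $v_d$ lies in the interval
$$Q^{-3}\big(Qs+\zeta+[-\tfrac q2+q^2,\tfrac q2-q^2]\big)$$
with $(s,\zeta)=(s_{j-1},\zeta_j)$. Distinct intervals of this form are at least $Q^{-5}$ apart. Let $F$ equal $Q^{-6}(\Phi_j(s,\zeta)-s)$ on each of them. Then $|F|\le Q^{-5}$ and $\operatorname{Lip}F\le2$. The shear $F(v_d)e_1$ replaces $s_{j-1}$ by $s_j$ in the first coordinate and leaves the noise term unchanged. Then clear.

*Move.* Fix a bounded Lipschitz function $\chi$ that equals $a$ within $\frac1{32}$ of $a/8$, for each $a\in\{-1,0,1\}$. For $i=1,\dots,d$ in turn, do the following.

1. Load $a^i_j/8$. This is a function of $s_j$, and hence a $CQ^6$-Lipschitz function of $v_1$.
2. If $i<d$, apply the shear $\chi(v_d)e_i$. If $i=d$, apply $\frac18\chi(v_d)e_1$, then $\chi(v_1)e_d$, then $-\frac18\chi(v_d)e_1$.
3. Clear.

During each shear in item 2, the controlling coordinate stays within $2Q^{-5}<\frac1{32}$ of $a^i_j/8$. The net effect of these shears is therefore to add exactly $a^i_j$ to $w_i$.

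The invariant now holds for step $j+1$, and $w$ has stayed within a bounded distance of $a_1+\dots+a_j$. ∎

**Proposition A.9.** *Theorem 2.1(a) and (b) hold.*

*Proof.* Put $t_*=N^{-6/(1-H)}$ and $\omega(s)=\max(s,t_*)^{-\nu}$. By (A.2), replacing $s^{-\nu}$ by $\omega$ changes each sample $\bar\xi^i_k$ by at most $Ct_*^{1-H}=CN^{-6}$ in $L^2(\Omega)$. In both cases below, $N'$ is a multiple of $N$ and is at most a fixed power of $N$.

*Step 1: the signal when $d>m$.* Take $N'=mN$ and $u_t=\int_0^t\omega\,dB^{\hat H}$, padded with zeros. The $m$ steps in $[t_{k-1},t_k]$ read the $m$ channels in turn. Take $\pi_{k,i}$ to be the corresponding measures from Lemma A.8. The unrounded readings then differ from $\bar\xi^i_k$ by at most $CN^{-6}$ in $L^2(\Omega)$.

*Step 2: the signal for arbitrary $m$.* Here all components share channel $1$, and the other channels are zero. Take $N'=2mN^p$ for a large integer $p$. Group the steps into cycles of $2m$ steps, each cycle of length $\ell=N^{-p}$. Let $\varphi_i$ be $\ell$-periodic with mean one and supported in step $2i-1$ of each cycle, with $|\varphi_i|\le C$ and $\operatorname{Lip}\varphi_i\le C/\ell$. Set
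$$u^1_t=\sum_{i=1}^m\int_0^t\varphi_i\,\omega\,dB^{\hat H,i}.$$

This path is constant during the even steps. By summing the appropriate differences of consecutive even readings, an automaton obtains each $\int_0^{t_k}\varphi_i\omega\,dB^{\hat H,i}$ within $N'q$.

The primitive of $\varphi_i-1$ is $O(\ell)$. Splitting at $|s-s'|=\ell$ and integrating by parts outside this range gives, for $0\le s\le r\le1$,
$$\Big|\int_0^r(\varphi_i(s')-1)|s-s'|^{2\hat H-2}\,ds'\Big|\le C\ell^{2\hat H-1}.$$
Hence $\int_0^r(\varphi_i-1)\,dB^{\hat H,i}$ has variance at most $C\ell^{2\hat H-1}$. Since $\omega$ is monotone and at most $1/t_*$, a further integration by parts gives
$$\Big\|\int_0^{t_k}(\varphi_i-1)\,\omega\,dB^{\hat H,i}\Big\|_{L^2(\Omega)}\le Ct_*^{-1}\ell^{\hat H-1/2}\le CN^{-6}$$
for large $p$. So, apart from rounding, we again obtain the samples within $CN^{-6}$ in $L^2(\Omega)$. This time $\pi_{k,i}$ is the Dirac mass at $t_k$.

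*Step 3: the readings are valid.* In both cases, Young's inequality gives $\|u\|_\beta\le N^C$ on the event $[B^{\hat H}]_\beta\le N$. Choose $q=N^{-p'}$ with $p'$ so large that $N^C\le1/(2q)$ and $N'q\le N^{-6}$.

Each $\bar\zeta_j$ is a centred Gaussian variable, so its law is symmetric and unimodal. Compare each interval of radius $2q^2$ about a point of $q(\mathbb Z+\frac12)$ with the adjacent interval of length $q/4$ on the side of the origin. This gives
$$\mathbb P\big(\operatorname{dist}(\bar\zeta_j,q(\mathbb Z+\tfrac12))<2q^2\big)\le16q.$$
The hypotheses of Lemma A.8 therefore hold with probability tending to one.

By Chebyshev's inequality, with probability tending to one all $mN$ sampling errors from Step 1 or Step 2 are at most $N^{-5}$. After a final rounding to $N^{-4}\mathbb Z$, the automaton thus has inputs with $|\xi^i_k-\bar\xi^i_k|\le N^{-4}$.

*Step 4: the fitted equation.* Let the automaton collect these inputs and run the recursion of Lemma A.7. During $[t_{n-1},t_n]$ it knows $\hat X$ on that whole interval, because $\mathsf m_n$ uses only $\xi_1,\dots,\xi_{n-1}$. Put
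$$h=N^{1-H}(\log N)/N'.$$
Let $z_j\in\mathbb Z^d$ be the coordinatewise rounding of $(\hat X_{j/N'}-x_0)/h$. At step $j$ the automaton stores and outputs $a_j=z_j-z_{j-1}$, or zero if this is not in $\{-1,0,1\}^d$. On the event of Lemma A.7 the second alternative does not occur for large $N$, by the bound on $\operatorname{Lip}(\hat X)$. The buffers take polynomially many values, so $Q=\lceil\exp(C\log^4N)\rceil$ states suffice.

Take $\hat b$ from Lemma A.8, and let $\hat\sigma(t)$ be the deterministic matrix for which
$$\int_0^t\hat\sigma\,dB^{\hat H}=hQ^{-7}(u_t,0).$$
Then $|\hat\sigma|+\operatorname{Lip}\hat\sigma\le1$ for large $N$. Since $\theta\le H$, we have $hN'^\theta\le\log N$. The $\theta$-Hölder constant of $\hat b$ in time is at most $ChN'^{1+\theta}\log Q$, and so
$$(\hat b,\hat\sigma)\in\mathcal A(CN'\log^5N).$$

For large $N$, all the events above hold together with probability at least $1-\eta$. On their intersection, $Y-hQ^{-7}(u,0)-\hat X$ is bounded by $Ch$ and is $ChN'\log Q$-Lipschitz. By Lemma A.1, its $\|\cdot\|_{\alpha,\infty}$-norm is at most
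$$Ch(N'\log Q)^\alpha\le CN^{\alpha-H}\log^3N.$$
The norm of $hQ^{-7}u$ is at most $1/N$. Together with Lemma A.7, this gives
$$\|Y-X\|_{\alpha,\infty}\le CN^{-(H-\alpha)}\log^3N.$$

Given a large $L$, choose the largest $N$ with $CN'\log^5N\le L$. If $d>m$, then $N\ge cL/\log^5L$, which proves (b). For arbitrary $m$ we have $N\ge c(L/\log^5L)^{1/p}$, which proves (a) with $\kappa=(H-\alpha)/(p+1)$. ∎

## References

[1] C. Bayer and S. Breneis, Markovian approximations of stochastic Volterra equations with the fractional kernel, *Quant. Finance* 23 (2023).

[2] M. S. Branicky, Universal computation and other capabilities of hybrid and continuous dynamical systems, *Theoret. Comput. Sci.* 138 (1995).

[3] P. Carmona and L. Coutin, Fractional Brownian motion and the Markov property, *Electron. Commun. Probab.* 3 (1998).

[4] M. Dehshiri, K. Martinez and L. Viitasaari, Error analysis for learning fractional stochastic differential equations with applications in neural approximations, arXiv:2605.04168 (2026).

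[5] L. Greengard and V. Rokhlin, A fast algorithm for particle simulations, *J. Comput. Phys.* 73 (1987).

[6] E. M. Haress and A. Richard, Long time Hurst regularity of fractional SDEs and their ergodic means, *J. Theoret. Probab.* 38 (2025).

[7] K. Hornik, Approximation capabilities of multilayer feedforward networks, *Neural Networks* 4 (1991).

[8] Y. Hu and D. Nualart, Differential equations driven by Hölder continuous functions of order greater than 1/2, in *Stochastic Analysis and Applications*, Abel Symp. 2, Springer, 2007.

[9] C. Jost, Transformation formulas for fractional Brownian motion, *Stochastic Process. Appl.* 116 (2006).

[10] P. Kidger, J. Morrill, J. Foster and T. Lyons, Neural controlled differential equations for irregular time series, *NeurIPS* 33 (2020).

[11] C. Knochenhauer, Brownian twins of fractional diffusion models, arXiv:2611.27802 (2026).

[12] J. Mémin, Yu. Mishura and E. Valkeila, Inequalities for the moments of Wiener integrals with respect to a fractional Brownian motion, *Statist. Probab. Lett.* 51 (2001).

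[13] C. Moore, Unpredictability and undecidability in dynamical systems, *Phys. Rev. Lett.* 64 (1990).

[14] D. Nualart and A. Răşcanu, Differential equations driven by fractional Brownian motion, *Collect. Math.* 53 (2002).

[15] A. Richard and D. Talay, Lipschitz continuity in the Hurst parameter of functionals of stochastic differential equations driven by a fractional Brownian motion, *Electron. J. Probab.* 29 (2024).

[16] H. T. Siegelmann and E. D. Sontag, On the computational power of neural nets, *J. Comput. System Sci.* 50 (1995).

[17] Y. Song, The cost of long memory: state, context, and stability complexity in sequence models, arXiv:2610.08816 (2026).
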